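# The Symmetric Third Lower Bound Determines Solids up to Dimension Five and Surfaces of Nonzero Euler Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gromov-Wasserstein distance is the value of a nonconvex quadratic program, and Mémoli's third lower bound relaxes it to a linear one. We study this linear program with one symmetry constraint added. We prove that it determines every solid and every closed hypersurface of $\mathbb R^d$ up to congruence when $d\le5$, and that it fails to do so for smooth convex bodies in every dimension $d\ge6$. For such a shape with no symmetries and $d\le 5$, it approximates the Gromov-Wasserstein distance to all objects of bounded diameter in $\mathbb R^d$, within a factor that depends on the shape and the diameter bound. With geodesic distances, it determines every closed connected Riemannian surface of nonzero Euler characteristic among such surfaces.

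*Categories and Subject Descriptors:* I.3.5 [Computer Graphics]: Computational Geometry and Object Modelling.

## 1. Introduction

A useful notion of dissimilarity between shapes should be computable, and it should vanish only when the shapes are the same. In [Mem07], Mémoli relaxed the Gromov-Hausdorff distance by replacing correspondences with couplings of measures. The resulting distance $\mathbf D_p$, now called the Gromov-Wasserstein distance, has the second property, but computing it is NP-hard [BGP26]. The same paper proposed three lower bounds with the first property. The third one, $\mathbf{TLB}_p$, is modelled on Lawler's bound for the Quadratic Assignment Problem (QAP), and it can vanish on non-isomorphic spaces [Mem11].

Several authors have asked how much such relaxations lose. Mémoli and Needham [MN22] obtained positive results for spheres, for smoothly matched plane curves and for generic metric trees. The second-order profile distance of [HKW26] vanishes only on isomorphic spaces, but it is again defined by a quadratic program. Iterating the comparison of distance profiles leads to the Weisfeiler-Leman test and to message passing (see [CLM\*22]). This determines finite planar sets [DKR\*23], but not finite subsets of $\mathbb R^3$ [PC22].

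We consider a small change to $\mathbf{TLB}_p$. Its linear program involves two pairs of matched points, and we require that the two pairs play the same role. This is the transportation analogue of the Adams-Johnson bound for the QAP [AJ94], and its constraints also occur in semidefinite relaxations of $\mathbf D_p$ [CNKS24]. We denote its value by $\mathbf{STLB}_p$. The relaxation is not new. Our contribution is to show what it determines:

- For $d\le5$ it determines every object in $\mathbb R^d$ that does not lie on an algebraic cone with vertex at its barycenter (Theorem 1). This includes all solids and all closed hypersurfaces, with arbitrary weights, and requires no smoothness or genericity.
- If such an object has no symmetries, the bound is within a constant factor of $\mathbf D_p$ against all objects of bounded diameter in $\mathbb R^d$, and its matching is close to a rigid motion (Theorem 2).
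- Dimension five is the exact limit, even for smooth convex bodies (Theorem 3).
- With geodesic distances it determines every closed connected Riemannian surface, except possibly those covered by a torus with a continuous symmetry (Theorem 4).

The main observation is that a feasible point of cost zero matches two algebras of functions in a way that commutes with the Laplacian. In the Euclidean case these are *Laplacian algebras* in the sense of Mendes and Radeschi [MR20], and the threshold comes from Cartan's isoparametric hypersurfaces.

We define the bound and characterize its vanishing in §2. Euclidean objects are treated in §3 and surfaces in §4. The discrete problem is written out in §5, and §6 lists what remains open.

## 2. The Symmetric Third Lower Bound

### 2.1. The bound

An *mm-space* $X$ is a compact metric space with a Borel probability measure $\mu_X$ of full support. We fix $1\le p<\infty$. We write $\mathcal M(\mu_X,\mu_Y)$ for the set of couplings and put $\Gamma=|d_X(x,x')-d_Y(y,y')|$. Following [Mem07],

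$$\mathbf D_p(X,Y)=\tfrac12\inf_{\pi}\|\Gamma\|_{L^p(\pi\otimes\pi)},\qquad
\mathbf{TLB}_p(X,Y)=\tfrac12\Big(\inf_{\pi}\int\Big[\inf_{\pi'}\int\Gamma^p\,d\pi'(x',y')\Big]d\pi(x,y)\Big)^{1/p},$$

where $\pi$ and $\pi'$ range over $\mathcal M(\mu_X,\mu_Y)$.

**Definition 1** Let $\mathcal S(X,Y)$ be the set of laws $\lambda$ of random points $(x,y,x',y')\in(X\times Y)^2$ such that

- (S1) $\lambda$ is invariant under exchanging $(x,y)$ and $(x',y')$;
- (S2) given $(x,y)$, the law of $(x',y')$ belongs to $\mathcal M(\mu_X,\mu_Y)$.

The law $\pi$ of $(x,y)$ is then a coupling, which we call the *matching* of $\lambda$. We put

$$\mathbf{STLB}_p(X,Y):=\tfrac12\min_{\lambda\in\mathcal S(X,Y)}\|\Gamma\|_{L^p(\lambda)}.$$

The minimum exists because $\mathcal S(X,Y)$ is weakly compact.

**Proposition 1** $\mathbf{STLB}_p$ is a pseudometric, and $\mathbf{TLB}_p\le\mathbf{STLB}_p\le\mathbf D_p$.

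*Proof.* The first inequality follows by conditioning on $(x,y)$. The second holds because $\pi\otimes\pi\in\mathcal S(X,Y)$ for every coupling $\pi$.

In the presence of (S1), condition (S2) is equivalent to the following:

- (S2′) $(x,x')$ has law $\mu_X^{\otimes2}$ and $(y,y')$ has law $\mu_Y^{\otimes2}$. The law of $y$ given $(x,x')$ depends only on $x$, and the law of $x$ given $(y,y')$ depends only on $y$.

Glue an element of $\mathcal S(X,Y)$ to an element of $\mathcal S(Y,Z)$, independently given $(y,y')$. Both (S1) and (S2′) pass to the resulting law on $(X\times Z)^2$. Minkowski's inequality then gives the triangle inequality. ∎

### 2.2. When the bound vanishes

For continuous functions $f$ on $X\sqcup Y$ and $\phi$ on $[0,\infty)$, let

$$T_\phi f(a):=\int\phi(d(a,a'))\,f(a')\,d\mu(a'),$$

where the integral is over whichever of the two spaces contains $a$. A *tree polynomial* is an expression built from constants by finitely many sums, products and operators $T_\phi$ with $\phi(r)=r^{2j}$, $j\geq0$. It can be evaluated on any mm-space.

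**Definition 2** A *basic algebra* for $(X,Y)$ is a closed unital subalgebra $\mathcal O\subset C(X\sqcup Y)$ which is stable under every $T_\phi$ and satisfies $\int f\,d\mu_X=\int f\,d\mu_Y$ for all $f\in\mathcal O$. Its elements are called *basic*. We write $a\sim b$ if all basic functions agree at $a$ and $b$.

Let $q$ be the quotient map of $\sim$. By the Stone-Weierstrass theorem, every continuous function that is constant on classes is basic. Hence $q_\#\mu_X=q_\#\mu_Y$, and every class meets both $X$ and $Y$. Moreover, the law of $(d(a,\cdot),q(\cdot))$ depends only on the class of $a$. Taking supports, we obtain:

$$\text{if }a\sim b\text{ and }a'\text{ lies in the same space as }a,\text{ then }d(b,b')=d(a,a')\text{ for some }b'\sim a'.\tag{1}$$

The next statement is the mm-space version of a known characterization of fractional isomorphism [DGR18, GR22].

**Proposition 2** The following are equivalent:

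(a) $\mathbf{STLB}_p(X,Y)=0$.

(b) $(X,Y)$ has a basic algebra.

(c) Every tree polynomial has the same mean on $X$ and on $Y$.

*Proof.* For every $\lambda\in\mathcal S(X,Y)$, condition (S2) gives

$$T_\phi f(x)-T_\phi f(y)=\mathbb E\big[\phi(d_X(x,x'))f(x')-\phi(d_Y(y,y'))f(y')\,\big|\,x,y\big].\tag{2}$$

If $\lambda$ has cost zero, it follows that the continuous $f$ with $f(x)=f(y)$ almost surely form a basic algebra. Thus (a) implies (b).

Assume (b). The variable $\xi=(q(a),q(a'),d(a,a'))$ has the same law under $\mu_X^{\otimes2}$ and $\mu_Y^{\otimes2}$. Glue these two measures, independently given $\xi$. The result is symmetric and has cost zero. The law of $\xi$ given $y$ depends only on $q(y)$, so $y$ and $\xi$ are independent given $q(y)$. The law of $y$ given $(x,x')$ is therefore $\mu_Y$ conditioned on $q(y)=q(x)$. The same holds with $X$ and $Y$ exchanged, which proves (S2′) and hence (a).

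Finally, the closure of the tree polynomials is the smallest closed unital algebra stable under all $T_\phi$. So (b) and (c) are equivalent. ∎

## 3. Objects with Euclidean Metrics

### 3.1. The results

An *object* in $\mathbb R^d$ is a compact subset with the Euclidean metric and a probability measure of full support. We translate every object so that its barycenter is $0$. As in [Mem07, §6.4], $\mathbf E_{W,p}(X,Y)$ denotes the $p$-Wasserstein distance minimized over isometries of $\mathbb R^d$. It satisfies $\mathbf D_p\le\mathbf E_{W,p}$.

**Definition 3** An object is *non-conical* if no nonzero homogeneous polynomial vanishes on it.

**Remark 1** Every object of positive volume is non-conical. So is every object that contains the boundary of a nonempty bounded open set, since a homogeneous polynomial vanishing on the boundary vanishes on all rays through that set. This covers closed embedded hypersurfaces, smooth or triangulated.

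**Theorem 1** Let $X,Y$ be objects in $\mathbb R^d$ with $d\le5$ and $X$ non-conical. If $\mathbf{STLB}_p(X,Y)=0$, then $U_\#\mu_X=\mu_Y$ for some $U\in O(d)$.

**Theorem 2** Let $X$ be a non-conical object in $\mathbb R^d$, $d\le5$, and suppose that the identity is the only isometry preserving $\mu_X$. For each $R>0$ there is $C=C(X,R,p)$ such that every object $Y$ in $\mathbb R^d$ of diameter at most $R$ satisfies

$$\mathbf{STLB}_p(X,Y)\le\mathbf D_p(X,Y)\le\mathbf E_{W,p}(X,Y)\le C\,\mathbf{STLB}_p(X,Y).$$

Moreover, for the matching $\pi$ of any optimal $\lambda$ there is $U\in O(d)$ with $\|y-Ux\|_{L^p(\pi)}\le C\,\mathbf{STLB}_p(X,Y)$.

**Theorem 3** For every $d\ge6$ there are two non-congruent convex bodies in $\mathbb R^d$, with analytic boundaries and uniform measures, on which $\mathbf{STLB}_p$ vanishes.

### 3.2. From basic functions to polynomials

The function $|x|^2=T_{r^2}1-\frac12T_1T_{r^2}1$ is a tree polynomial. Since $2\langle x,x'\rangle=|x|^2+|x'|^2-|x-x'|^2$, the operators

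$$M_jf(x):=\int\langle x,x'\rangle^jf(x')\,d\mu(x')$$

preserve both basic functions and tree polynomials. The formula makes sense for all $x\in\mathbb R^d$. It therefore defines two homogeneous polynomials of degree $j$, written $M_j^Xf$ and $M_j^Yf$.

If $X$ is non-conical, then $M_j^X$ is invertible on homogeneous polynomials of degree $j$. Indeed, the powers $\langle x,\cdot\rangle^j$ span that space, so $M_j^XP=0$ implies $\int P^2d\mu_X=0$.

**Lemma 1** If $X,Y\subset\mathbb R^d$ have a basic algebra and $X$ is non-conical, then so is $Y$.

*Proof.* Let $m$ be even and $N=|x|^m$. The inverse of $M_m^X$ is a polynomial in $M_m^X$, so there is a basic $f$ with $M_m^Xf=N$. Let $[\cdot,\cdot]$ be the $O(d)$-invariant inner product on forms of degree $m$ for which $[P,\langle\cdot,z\rangle^m]=P(z)$. The numbers

$$[M_mf,M_mf]=\int f\,M_mf\,d\mu,\qquad[N,M_mf]=\int Nf\,d\mu$$

are means of basic functions, so they are the same for $X$ and $Y$. Hence $M_m^Yf-N$ has the same norm as $M_m^Xf-N$, which is zero.

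Now let $Q$ be a form of degree $m/2$ that vanishes on $Y$. Then $[Q^2,N]=\int Q^2f\,d\mu_Y=0$. By invariance, $[\cdot,N]$ is a nonzero multiple of integration over the unit sphere. So $Q=0$. ∎

**Definition 4** A *Laplacian pair* is a unital algebra $A$ of pairs $(P,P')$ of polynomials on $\mathbb R^d$ which contains $(|x|^2,|x|^2)$, is stable under $\Delta$, and is spanned by pairs of forms of equal degree. A point is *regular* for the first (second) component if the gradients of the $P$ (of the $P'$) span a space of maximal dimension there.

The points that are not regular lie in the zero set of a nonzero form.

**Lemma 2** Let $X,Y$ be non-conical, and let $\mathcal O$ be either a basic algebra or the algebra of tree polynomials on $X\sqcup Y$. Let $A_j$ be the space of pairs of forms of degree $j$ with $(P|_X,P'|_Y)\in\mathcal O$. Then $A=\bigoplus_jA_j$ is a Laplacian pair.

*Proof.* Only stability under $\Delta$ needs an argument. The operator $M_j$ maps $\mathcal O$ into $A_j$, and it is injective on the finite-dimensional space $A_j$. So every element of $A_j$ has the form $M_jf$ with $f\in\mathcal O$. For $j\geq 2$ we have $\Delta M_jf=j(j-1)M_{j-2}(|x|^2f)\in A_{j-2}$. ∎

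### 3.3. Laplacian pairs in dimension at most five

Put $B_m(u,v)=\langle\nabla^mu,\nabla^mv\rangle$, so that $B_0(u,v)=uv$. The identity

$$2B_{m+1}(u,v)=\Delta B_m(u,v)-B_m(\Delta u,v)-B_m(u,\Delta v)\tag{3}$$

shows that a Laplacian pair is stable under every $B_m$. We use two classical results.

*O'Neill's formula* [ON66]. For a Riemannian submersion with flat total space and orthonormal horizontal fields $e,e'$, the sectional curvature of the base is $\frac34|[e,e']^{\rm vert}|^2$.

*Cartan's classification* ([Car39]; see [CR15, Ch. 3]). Let $f$ be a function without critical points on an open subset of $S^3$ or $S^4$, with $|\nabla f|^2$ and $\Delta f$ functions of $f$. Then the level sets of $f$ are locally the regular level sets of one of the following:

- a linear form;
- $|\Pi x|^2$, for an orthogonal projection $\Pi$;
- the cubic $\sqrt6\operatorname{tr}x^3$ on the space $\mathbb R^5$ of traceless symmetric $3\times3$ matrices.

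Up to $O(5)$, the last is the only cubic form on $\mathbb R^5$ with $\Delta u=0$ and $|\nabla u|^2=9|x|^4$.

**Proposition 3** Let $A$ be a Laplacian pair on $\mathbb R^d$, $d\le5$. Let $a,a'\neq0$ be regular for the first and second components, respectively, and suppose that $P(a)=P'(a')$ for all $(P,P')\in A$. Then there is $U\in O(d)$ with $Ua=a'$ and $P'\circ U=P$ for all $(P,P')\in A$.

Case 1 below is close to an argument in [MR20b]. Cases 2 and 4 are in the spirit of Gromoll and Grove's work on low-dimensional metric foliations [GG88].

*Proof.* By scaling we may assume $|a|=1$. It suffices to find a local isometry that takes $a$ to $a'$ and pulls each $P'$ back to $P$. Such a map is affine, and it is linear because it preserves $|x|^2$.

Gram matrices of gradients have their entries in $A$. So the gradients span spaces of the same dimension $s$ at $a$ and $a'$, and we can choose $F=(P_1,\dots,P_s)$ and $F'=(P'_1,\dots,P'_s)$ from $A$ that are submersions at these points. By regularity, each pair is locally of the form $P=h\circ F$, $P'=h'\circ F'$ with $h,h'$ analytic. If $(g_{ij})$ is the inverse of the matrix $g^{ij}=\langle\nabla P_i,\nabla P_j\rangle$, then

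$$(\partial_ih)\circ F=\sum_jg_{ij}\langle\nabla P_j,\nabla P\rangle.$$

By iteration, the Taylor coefficients of $h$ at $F(a)$ are rational expressions in the values of $A$ at $a$. The same expressions give those of $h'$. Hence $h=h'$.

For any analytic germ $h$, call $u=h\circ F$ a *basic germ* and put $u'=h\circ F'$. By the chain rule, $\Delta u$ is a basic germ and $(\Delta u)'=\Delta u'$. This has two consequences.

(i) $F$ and $F'$ are local Riemannian submersions onto the same base $(W,g)$. The operator induced by $\Delta$ on $W$ is $\Delta_W$ minus differentiation along the mean curvature vector of the fibers. So the mean curvature forms of the fibers of $F$ and $F'$ are pullbacks of the same 1-form $\kappa$ on $W$.

(ii) If a basic germ $u$ is a form of degree $m$, then so is $u'$. Indeed, by (3), the equations $B_{m+1}(u,u)=0$ and $B_1(|x|^2,u)=2mu$ pass to $u'$.

Since $d\le5$, the following four cases are exhaustive.

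**Case 1: $s=d$.** By (i), $F'^{-1}\circ F$ is the required local isometry.

**Case 2: $s=d-1$.** Let $\theta$ be a unit 1-form that annihilates the horizontal spaces. Then $d\theta=\theta\wedge\kappa+\omega$ with $\omega$ horizontal. By O'Neill's formula, the curvature of $W$ determines $\omega(e,e')^2$. Thus $\omega$ is the pullback of a form on $W$, and by analyticity the corresponding form for $F'$ is $\pm\omega$. Changing the sign of $\theta'$ if necessary, we make the two equal.

The vertical part of $dd\theta=0$ gives $d\kappa=0$, so locally $\kappa=dv$. Then $d(e^v\theta)=e^v\omega$, which equals $d\beta$ for a 1-form $\beta$ on $W$. Hence $e^v\theta=dt+\beta$ for a function $t$ with $t(a)=0$. In the coordinates $(F,t)$ the Euclidean metric is

$$g+e^{-2v}(dt+\beta)^2.$$

The same formula holds in the coordinates $(F',t')$, and this gives the isometry.

**Case 3: $s\le2$ and $s\le d-2$.** We claim that there are basic coordinates of one of two kinds:

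- (α) orthonormal linear coordinates on $V_0$, together with the squared norms of the components in $V_1,\dots,V_k$, for an orthogonal decomposition $\mathbb R^d=V_0\oplus\dots\oplus V_k$;
- (β) $|x|^2$ and Cartan's cubic, with $d=5$.

For $s=1$, take $|x|^2$. For $s=2$, take $F=(|x|^2,P)$ with $P$ homogeneous. Cartan's classification applies to $P$ on the unit sphere near $a$, and the claim follows by homogeneity.

By (ii), the primed coordinates are forms of the same degrees, and they satisfy the same equations for Laplacians and inner products of gradients. In case (α), the equation $|\nabla u|^2=4u$ says that a quadratic form comes from an orthogonal projection, and $\Delta u$ gives its rank. The other equations say that the subspaces and linear forms are mutually orthogonal and that the linear forms have unit length. In case (β), the equations characterize the cubic.

In both cases some $U\in O(d)$ pulls the primed coordinates back to the unprimed ones. The level sets of these coordinates are orbits of a group that preserves them, namely $\prod_{i\ge1}O(V_i)$ or $SO(3)$. So we can also arrange $Ua=a'$.

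**Case 4: $d=5$, $s=3$.** It suffices to show that (α) holds, since the argument of Case 3 then applies.

Let $L$ be the component through $a$ of the set on which every $P$ takes the value $P(a)$. All its points are regular, so $L$ is a closed surface in $S^4$. Its normal bundle in $\mathbb R^5$ has an orthonormal frame $x,n_1,n_2$ consisting of constant linear combinations of the $\nabla P_i$. Call a normal field *constant* if its components in this frame are constant. Put $\alpha=\langle dn_1,n_2\rangle$. For constant $n$,

$$\nabla^\perp_en=\alpha(e)Jn,\qquad\text{where }Jx=0,\ Jn_1=n_2,\ Jn_2=-n_1.$$

By O'Neill's formula, $3|\alpha|^2$ is a sectional curvature of the local base. So $|\alpha|$ is constant on $L$.

Let $S_n$ be the shape operator of a constant field $n=\nabla P|_L$. By (i), $\operatorname{tr}S_n$ is constant. Now split the Hessian of $P$ into normal, mixed and tangential blocks. Its total squared norm $B_2(P,P)$ is constant on $L$. The normal block is constant in our frame, because

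$$2\nabla^2P(\nabla Q,\nabla R)=B_1(Q,B_1(P,R))+B_1(R,B_1(P,Q))-B_1(P,B_1(Q,R)).$$

The mixed block has norm $|\alpha||Jn|$. The tangential block is $-S_n$, so $\operatorname{tr}S_n^2$ is constant too.

It follows that the Gauss curvature of $L$ and the norm of $[S_{n_1},S_{n_2}]$ are constant. By the Ricci equation, the latter is a fixed multiple of $|d\alpha|$. An exact 2-form on a closed surface vanishes somewhere, so the shape operators commute. The second fundamental form is therefore $\mathrm{II}(e_i,e_j)=\delta_{ij}\eta_i$ in a suitable orthonormal frame. The normal fields $\eta_1,\eta_2$ are constant, because the traces above determine them up to order. Also $\langle\eta_i,x\rangle=-1$.

If $\eta_1=\eta_2$, then $L$ is totally umbilical, hence a round 2-sphere. The form $\alpha$ has constant length, so it vanishes.

If $\eta_1\ne\eta_2$, then $L$ carries a line field. By Gauss-Bonnet, its constant curvature $\langle\eta_1,\eta_2\rangle$ is zero. The Codazzi equation reads

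$$\alpha(e_1)J\eta_2=\langle\nabla_{e_2}e_2,e_1\rangle(\eta_2-\eta_1).$$

Pairing with $\eta_2$ shows that both sides vanish. We have $J\eta_2\ne0$, since otherwise $\eta_2=-x$ and $\langle\eta_1,\eta_2\rangle=1$. So $\alpha(e_1)=0$. Exchanging the indices, we find that $\alpha=0$ and that $e_1,e_2$ are parallel on $L$. The planes spanned by $e_i,\eta_i$ are then fixed and mutually orthogonal, and $L$ is a product of two round circles.

Since $L\subset S^4$, in both cases $L$ is an orbit of a standard subgroup $SO(3)$ or $SO(2)\times SO(2)$ of $O(5)$. As $\alpha=0$, the constant normal fields are the parallel ones, which for these orbits are equivariant. Horizontal lines project to geodesics of $W$, so the fibers near $a$ are obtained by displacing $L$ along constant normal fields. They are therefore pieces of orbits as well, and (α) holds. ∎

### 3.4. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By Proposition 2 there is a basic algebra, and by Lemma 1 the object $Y$ is non-conical. Let $A$ be the Laplacian pair of Lemma 2. Each of $X$ and $Y$ contains a nonzero regular point. Every class meets both spaces, and equivalent points have the same gradient rank. So the two maximal ranks agree, and there are nonzero regular points $a\in X$ and $a'\in Y$ with $a\sim a'$.

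Let $U$ be given by Proposition 3. Applying its conclusion to $M_j1\in A$ gives

$$\int\langle x,z\rangle^j\,d\mu_X(z)=\int\langle Ux,z\rangle^j\,d\mu_Y(z)\qquad\text{for all }x\text{ and }j.$$

The compactly supported measures $U_\#\mu_X$ and $\mu_Y$ have the same moments, so they are equal. ∎

*Proof of Theorem 2.* We first show that the coordinate functions on $X$ are tree polynomials.

Apply Lemma 2 to the tree polynomials on two copies of $X$. The two components of each pair coincide, so we regard $A$ as an algebra of polynomials. Suppose that $A$ takes the same values at two regular unit vectors. By Proposition 3, they are related by an orthogonal map preserving all $M_j1$. This map preserves $\mu_X$, so it is the identity.

Thus $A$ separates the points of a subset of full measure of $S^{d-1}$, and it is therefore dense in $L^2(S^{d-1})$. Since $A$ is graded and stable under $\Delta$ and under multiplication by $|x|^2$, it contains the spherical harmonic components of its elements. By density, it contains all linear forms.

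Let $\Sigma$ be the covariance matrix of $X$, which is invertible. Fix a vector $\tau$ of tree polynomials that equals $\Sigma^{-1}x$ on $X$. Then $M_1\tau$ equals $x$ on $X$. On $Y$ it equals $Gy$, where $G=\int\tau(y')\,y'^{\,T}d\mu_Y(y')$.

Let $\lambda$ be optimal, with matching $\pi$, and put $\varepsilon=\|\Gamma\|_{L^p(\lambda)}$. Write $u\approx v$ if $\|u-v\|_{L^p(\pi)}=O(\varepsilon)$, with constants depending only on $X,R,p$. A fixed tree polynomial $f$ is bounded in terms of the diameter. So (2), Jensen's inequality and induction on the expression give $f(x)\approx f(y)$. In particular,

$$x\approx Gy,\qquad|x|^2\approx|y|^2.$$

The first relation gives $G\Sigma_YG^T=\Sigma+O(\varepsilon)$, where the covariance matrix $\Sigma_Y$ is at most $R^2I$. For small $\varepsilon$, the matrix $G$ therefore has a uniformly bounded inverse $H$. Then $y\approx Hx$ and $|Hx|^2\approx|x|^2$.

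Since $X$ is non-conical, $\|\cdot\|_{L^p(\mu_X)}$ is a norm on quadratic forms. Hence $H^TH=I+O(\varepsilon)$. By polar decomposition, $H=U+O(\varepsilon)$ with $U\in O(d)$, and so $y\approx Ux$. When $\varepsilon$ is not small, the same conclusion holds because $x$ and $y$ are bounded. ∎

### 3.5. Dimension six

*Proof of Theorem 3.* Write $x=(z,w)\in\mathbb C^3\oplus\mathbb R^{d-6}$, and consider Cartan's isoparametric quartic (see [CR15])

$$\Phi=2|z\cdot z|^2-|z|^4,\qquad z\cdot z=z_1^2+z_2^2+z_3^2.$$

Direct computation gives $\Delta\Phi=0$ and $|\nabla\Phi|^2=16|z|^6$. Therefore

$$\Delta\,h(|z|^2,\Phi,w)=4|z|^2h_{11}+12h_1+16\Phi h_{12}+16|z|^6h_{22}+\Delta_wh.$$

So $\Delta$ preserves the algebra $\mathcal P=\mathbb R[|z|^2,\Phi,w]$ and commutes with its involution $\sigma:\Phi\mapsto-\Phi$.

For small $\varepsilon>0$, the sets

$$X=\{|x|^4+\varepsilon\Phi\le1\},\qquad Y=\{|x|^4-\varepsilon\Phi\le1\}$$

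are centrally symmetric convex bodies with analytic boundary. Let $\mathcal O$ consist of the functions equal to $h(|z|^2,\Phi,w)$ on $X$ and to $h(|z|^2,-\Phi,w)$ on $Y$, with $h$ continuous. We check that $\mathcal O$ is a basic algebra.

Let $B$ be a centered ball containing both bodies. For a form $P$, the Funk-Hecke formula expresses $\int_B\langle x,x'\rangle^jP(x')\,dx'$ as a combination of the polynomials $|x|^{2i}\Delta^kP$. The coefficients depend only on $B$, $j$ and $\deg P$. This operator therefore preserves $\mathcal P$ and commutes with $\sigma$.

The case $j=0$ shows that $(|z|^2,\Phi,w)$ and $(|z|^2,-\Phi,w)$ have the same law on $B$. Hence the bodies have equal volumes, and each element of $\mathcal O$ has equal means. Next, approximate $h\cdot1_X$ in $L^1(B)$ by elements $P\in\mathcal P$. The polynomials $\sigma P$ then approximate the corresponding function for $Y$. Passing to the limit shows that $M_j$ preserves $\mathcal O$. Hence so does $T_\phi$ for even polynomials $\phi$, and by approximation for all $\phi$. Proposition 2 now gives $\mathbf{STLB}_p(X,Y)=0$.

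A congruence would be linear, and it would identify the cones over the points farthest from $0$. These cones are $\{w=0,\ z\cdot z=0\}$ for $X$ and $\{w=0,\ |z\cdot z|=|z|^2\}$ for $Y$. The second contains $\mathbb R^3$. The first contains no real 3-dimensional subspace, since the complex span of such a subspace would be a totally isotropic subspace of $\mathbb C^3$ of dimension at least two. ∎

## 4. Surfaces with Intrinsic Metrics

In this section a *surface* is a closed connected smooth Riemannian 2-manifold, with its geodesic distance and normalized area measure.

**Theorem 4** Let $X,Y$ be surfaces. Suppose that $X$ is not isometrically covered by a torus with a nonzero Killing field, which holds in particular if $\chi(X)\ne0$. If $\mathbf{STLB}_p(X,Y)=0$, then $X$ and $Y$ are isometric.

Fix a basic algebra, and write $[a]$ for the class of $a$. We record four facts.

- By (1), the distance to a class is a basic function.
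- The measure of a ball depends only on its radius and on the class of its center. By the expansion for small radii, $X$ and $Y$ have the same area, and the Gauss curvature $K$ is basic.
- If $f$ is smooth and basic, the expansion of its averages over small balls shows that $\Delta f$ is basic. Hence inner products of gradients of smooth basic functions are basic.
- Let $f$ be basic and let $\phi$ be a rescaled smooth bump function of $r^2$. Then $T_\phi f/T_\phi1$ is smooth and basic. As the scale shrinks it tends to $f$ uniformly, and in $C^1$ near any point where $f$ is smooth.

The *rank* of a point is the dimension of the span of the gradients there of all smooth basic functions. It is constant on classes. We prove the theorem according to the maximal rank.

### 4.1. Rank two

Call points of rank two *regular*. Their classes are compact and discrete, hence finite.

Let $a\sim b$ be regular. Two smooth basic functions give coordinates at both points. By (1), identifying these coordinates defines a germ $\psi$ with $\psi(a)=b$ that preserves classes. It is the only continuous germ with these properties. It is an isometry, since the metric coefficients in these coordinates are constant on classes.

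**Step 1: regular points are dense.** Let $a$ be regular, and let $z$ be an interior point of a shortest geodesic to $[a]$, ending at $a_0$. Such points $z$ are dense. For $c$ near $a_0$, the class $[c]$ is close to $[a]$ by (1), and $c$ is its only point near $a_0$. So the basic function $d(\cdot,[c])$ agrees near $z$ with the smooth function $d(\cdot,c)$. Two suitable choices of $c$ give independent gradients at $z$, and smoothing shows that $z$ is regular.

**Step 2: minimizing geodesics correspond.** Let $a\in X$ and $b\in Y$ be regular and equivalent. Put $I=d\psi_a$ and $\Omega_a=\{v:d(a,\exp_av)=|v|\}$. We claim that

$$I\Omega_a=\Omega_b,\qquad\exp_av\sim\exp_bIv\quad\text{for }v\in\Omega_a.\tag{4}$$

Let $z\in X$ be a regular point whose class avoids $a$, $b$ and their cut loci. These points are dense, because cut loci are null sets and, near a regular point, the classes are parametrized by finitely many local isometries. Write $[z]\cap Y=\{w_1,\dots,w_k\}$. By (1),

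$$\prod_j\big(d(c,z)-d(\psi(c),w_j)\big)=0\qquad\text{for }c\text{ near }a.$$

The factors are smooth. One of them vanishes at $a$ together with its differential, since otherwise all their zero sets would be nowhere dense near $a$. For that factor, $I$ takes the minimizing vector from $a$ to $z$ to the minimizing vector from $b$ to $w_j$. The vectors so obtained are dense in $\Omega_a$. Taking limits, and then exchanging $a$ and $b$, proves (4).

**Step 3: a common covering.** Fix $\rho$ smaller than both injectivity radii. By (4), the map $\exp_b\circ I\circ\exp_a^{-1}$ preserves classes on $B(a,\rho)$. It is thus a local isometry at regular points, and by density at all points. Using Step 1 again, every germ of a class-preserving local isometry from $X$ to $Y$ extends to the ball of radius $\rho/2$ about its base point.

Let $Z$ be the component containing $\psi$ of the space of all such germs. The source map $Z\to X$ is a Riemannian covering. It has finitely many sheets, because $[a]$ is finite. So $Z$ is compact, and the target map $Z\to Y$ is also a Riemannian covering.

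**Step 4: both coverings are trivial.** Let $\mathcal A,\mathcal B\subset Z$ be the fibers over $a$ and $b$. By uniqueness of the germ, $\mathcal A\cap\mathcal B=\{\psi\}$. By (4), a geodesic starting at $\psi$ projects to a minimizing geodesic of $X$ if and only if it projects to one of $Y$. Hence

$$E:=\{z:d(z,\psi)=d(z,\mathcal A)\}=\{z:d(z,\psi)=d(z,\mathcal B)\}.$$

Suppose that $E\ne Z$. Since $E$ is closed and has nonempty interior, its boundary separates $Z$ and is therefore uncountable. Each boundary point has three distinct nearest points in $\mathcal A\cup\mathcal B$: the point $\psi$, another point of $\mathcal A$, and another point of $\mathcal B$. Three distinct unit vectors are affinely independent, so the superdifferential of $d(\cdot,\mathcal A\cup\mathcal B)$ is two-dimensional there.

This function is locally semiconcave away from $\mathcal A\cup\mathcal B$. A semiconcave function of two variables has a two-dimensional superdifferential at only countably many points [AAC92], which is a contradiction. So $E=Z$ and $\mathcal A=\mathcal B=\{\psi\}$. Both coverings are therefore isometries.

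### 4.2. Rank one

Let $f$ be a smooth basic function with $\nabla f(a)\ne0$, and put $C=[a]$. Near any point of $C$, all smooth basic functions are constant along the level curves of $f$. So $C$ is a finite union of smooth closed curves in $X$ and $Y$. These curves have unit normal $n=\nabla f/|\nabla f|$ and a common constant geodesic curvature $\operatorname{div}n$. Put $E(c,t)=\exp_c(tn)$.

We claim that

$$d(E(c,t),C)=|t|\quad\Longrightarrow\quad E(c',t)\sim E(c,t)\ \text{ for all }c'\in C.$$

We may take $t>0$. For small $t=\varepsilon$, property (1) gives a point equivalent to $E(c,\varepsilon)$ at distance $\varepsilon$ from both $c'$ and $C$. This point is $E(c',\pm\varepsilon)$, and the sign of $f-f(a)$ selects $+$.

For larger $t$, apply (1) to $E(c,\varepsilon)\sim E(c',\varepsilon)$. We obtain a point equivalent to $E(c,t)$ at distance $t-\varepsilon$ from $E(c',\varepsilon)$. Its distance from $C$ is $t$, so the broken path to it from $c'$ is a geodesic. The point is therefore $E(c',t)$, as claimed.

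Consequently the cut times $t_-<0<t_+$ of $C$ do not depend on $c$. The map $E$ sends $C\times[t_-,t_+]$ onto $X\sqcup Y$ and embeds its interior. Since $K$ is basic, every band of this product carries the metric

$$dt^2+\varphi(t)^2ds^2,\qquad\varphi''+K\varphi=0,\quad\varphi(0)=1,\quad\varphi'(0)=\operatorname{div}n,$$

with the same function $\varphi$. The ends of the bands behave in one of two ways.

If $\varphi(t_\pm)=0$, the corresponding end of each band collapses to a point. The direction of arrival is an injective function of $s$ with constant speed $|\varphi'(t_\pm)|\ne0$. So the band fills a neighborhood of that point, and its central curve has length $2\pi/|\varphi'(t_\pm)|$.

If $\varphi(t_\pm)>0$, then $E$ is an immersion up to that end. At an image point, each preimage contributes a half-disc. These half-discs have disjoint interiors and cover a neighborhood, so there are exactly two and they share an arc. Thus the uncollapsed boundary circles are glued by a length-preserving involution without fixed points. Each circle is glued isometrically to another one, or antipodally to itself.

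There are now three possibilities.

- *Both ends collapse.* All bands are isometric spheres, and each of $X$ and $Y$ is one of them.
- *Exactly one end collapses.* All bands are copies of one rotationally symmetric disc. Each of $X$ and $Y$ is either the double of this disc or the disc with its boundary glued antipodally. The areas agree, so $X$ and $Y$ are isometric.
- *Neither end collapses.* On each band take the multiple of $\partial_s$ whose flow has period one. These fields vanish nowhere and agree up to sign along the glued circles. On a finite orientable cover of $X$ they generate an isometric flow without stationary points. That cover is a torus with a nonzero Killing field, which we have excluded.

### 4.3. Rank zero

All basic functions are now constant, so $X$ and $Y$ have the same constant curvature $K$. If $K>0$, each is a round sphere or projective plane, and their common area decides which. The case $K=0$ is excluded by hypothesis.

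If $K<0$, the injectivity radius at a point is the largest radius for which the ball has the area of a hyperbolic disc. It is therefore constant. Every point then lies on a noncontractible loop of the least possible length, and such a loop is a closed geodesic. This is impossible, because a closed hyperbolic surface has only finitely many shortest closed geodesics. Theorem 4 is proved. ∎

## 5. Computational Technique

Let $\mathbb X$ and $\mathbb Y$ be finite mm-spaces with weights $\mu_1,\dots,\mu_n$ and $\nu_1,\dots,\nu_m$. Then $(2\,\mathbf{STLB}_p(\mathbb X,\mathbb Y))^p$ is the minimum of

$$\sum_{i,j,k,l}|d^{\mathbb X}_{ik}-d^{\mathbb Y}_{jl}|^p\,\lambda_{ijkl}$$

over nonnegative $\lambda$ and $\pi$ subject to

$$\sum_{i,j}\pi_{ij}=1,\qquad\sum_l\lambda_{ijkl}=\pi_{ij}\mu_k,\qquad\sum_k\lambda_{ijkl}=\pi_{ij}\nu_l,\qquad\lambda_{ijkl}=\lambda_{klij}.$$

This is one linear program with $n^2m^2+nm$ variables. That is the total number of variables in the transportation problems defining $\mathbf{TLB}_p$, although the symmetry constraint prevents solving those problems separately.

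If $\mathbb X$ and $\mathbb Y$ are samples of $X$ and $Y$, Proposition 1 gives

$$|\mathbf{STLB}_p(X,Y)-\mathbf{STLB}_p(\mathbb X,\mathbb Y)|\le\delta:=\mathbf D_p(X,\mathbb X)+\mathbf D_p(Y,\mathbb Y).$$

Under the hypotheses of Theorem 1 or Theorem 4, the computed values therefore tend to zero as $\delta\to0$ if and only if the two shapes are isomorphic. Under the hypotheses of Theorem 2,

$$\mathbf{STLB}_p(\mathbb X,\mathbb Y)-\delta\le\mathbf D_p(X,Y)\le C\big(\mathbf{STLB}_p(\mathbb X,\mathbb Y)+\delta\big).$$

## 6. Conclusions

A single linear relaxation of $\mathbf D_p$ is a metric on three standard models of a three-dimensional shape: solids, closed surfaces with the Euclidean distance, and closed smooth connected surfaces of nonzero Euler characteristic with the geodesic distance. For solids this holds up to dimension five and no further. By Proposition 2, the same statements describe what can be recovered from averaged message passing features built from distances.

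Three questions remain open. We have not decided the case of tori and Klein bottles excluded in Theorem 4. We have not treated the intrinsic metrics of polyhedral surfaces. Finally, the constant in Theorem 2 is not explicit, and we have no quantitative estimate for objects with symmetries.
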